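# A MINIMUM-ENTROPY ESTIMATOR FOR REGRESSION PROBLEMS WITH SYMMETRIC ERRORS OF POSSIBLY INFINITE FISHER INFORMATION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study a smooth, identifiable nonlinear regression model with a random design and i.i.d. errors whose distribution is symmetric and otherwise arbitrary. The entropy of a symmetrized logistic-kernel estimate of the residual density is minimised locally along a decreasing sequence of bandwidths, with a data-driven stopping rule. The estimator is strongly consistent, and its error is of order at most $(nI_h)^{-1/2}$, where $I_h$ is the Fisher information of the errors smoothed at an explicit oracle scale. For symmetric densities on $[-1,1]$ whose Hellinger distance to their $t$-shift has exact order $|t|^\alpha$, this gives the rate $n^{-3/(4\alpha+2)}$, without knowledge of $\alpha$ and without logarithmic loss. When $1/4<\alpha\le1$ and the constants defining the class are wide enough, this rate is minimax.

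*Key words and phrases.* Entropy, nonlinear regression, irregular density, smoothed Fisher information, minimax rate.

## 1. INTRODUCTION

Suppose that we observe pairs $(y_i,\xi_i)$ with

$$y_i=\eta(\bar\theta,\xi_i)+\epsilon_i,\qquad i=1,\dots,n. \tag{1.1}$$

The $\xi_i$ are i.i.d. with distribution $\mu$. The $\epsilon_i$ are i.i.d., independent of the $\xi_i$, with an unknown symmetric distribution $F$. No density and no moment is assumed for $F$. The parameter set $\Theta\subset\mathbb R^p$ is compact and convex, and $\bar\theta$ belongs to a closed ball $\Theta_0$ in its interior. Two assumptions are in force throughout.

**(A1)** The gradient $\dot\eta$ and the Hessian $\ddot\eta$ of $\eta(\cdot,\xi)$ exist on $\Theta$ and are bounded in norm by $B$. The Hessian has a modulus of continuity $\omega$ that does not depend on $\xi$.

**(A2)** For some $b>0$ and all $\theta,\theta'\in\Theta$, $\int[\eta(\theta,\xi)-\eta(\theta',\xi)]^2\mu(d\xi)\ge b|\theta-\theta'|^2$.

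Put $\Gamma=\int\dot\eta(\bar\theta,\xi)\dot\eta(\bar\theta,\xi)^\top\mu(d\xi)$, so that $\Gamma\succeq b\,\mathrm{Id}$, and write $|u|_\Gamma^2=u^\top\Gamma u$. Given the residuals $e_i(\theta)=y_i-\eta(\theta,\xi_i)$ and a kernel $K_h=h^{-1}K(\cdot/h)$, define

$$\hat f_{\theta,h}(x)=\frac1{2n}\sum_{i=1}^n\{K_h(x-e_i(\theta))+K_h(x+e_i(\theta))\},\qquad J_h(\theta)=-\int\hat f_{\theta,h}\log\hat f_{\theta,h}. \tag{1.2}$$

Pronzato and Thierry [14] proposed to estimate $\bar\theta$ by minimising $J_h$. Their main result, Theorem 5.4, gives a strongly consistent sequence of local minimisers of a truncated version of $J_h$. It provides no rate. It requires a finitely supported design, a density with three bounded derivatives and finite Fisher information, and a truncation level that depends on that density.

When the Fisher information $\mathcal I(F)$ is finite, the Cramér–Rao bound can be reached without knowing $F$ [1, 2, 15]. Entropy and kernel-likelihood criteria are studied from this viewpoint in [17, 18], and Liu and Mu [13] prove efficiency of a kernel profile likelihood for smooth densities. The rate is then $n^{-1/2}$.

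When $\mathcal I(F)=\infty$, faster rates are possible. Let $H(f,g)=\|\sqrt f-\sqrt g\|_2$. For $0<\alpha\le1$, let $\mathcal F_\alpha=\mathcal F_\alpha(c_1,c_2)$ be the set of symmetric densities supported in $[-1,1]$ such that

$$c_1|t|^\alpha\le H(f,f(\cdot-t))\le c_2|t|^\alpha\qquad(|t|\le1). \tag{1.3}$$

If $f\in\mathcal F_\alpha$ is known, the optimal rate for a location parameter is $n^{-1/(2\alpha)}$ [10]. For unknown $f$, the known-density rate has been attained under shape restrictions:

- up to logarithms, for certain compactly supported densities [12] and for mixtures of a few symmetric log-concave densities [6], with an extension to linear regression in [5];
- up to a constant, for symmetric log-concave and related densities [16].

Compton and Valiant [6] show that it cannot be attained over all symmetric unimodal densities.

Without shape restrictions, the closest result known to us is that of Gupta, Lee and Price [8]. For a location parameter and symmetric errors of finite variance, they obtain an error $(1+o(1))\sqrt{2\log(2/\delta)/(nI_r)}$ with probability $1-\delta$. Here $I_r$ is the information of $F$ after Gaussian smoothing at a radius $r$ as small as $n^{-1/13}$, for fixed $\delta$ and variance. On $\mathcal F_\alpha$ this yields the rate $n^{-1/2-(1-\alpha)/13}$.

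We prove the following for the model (1.1), with the logistic kernel.

1. For every symmetric $F$, a data-driven local minimiser of the untruncated criterion is strongly consistent, with error $O_P((nI_{h_*})^{-1/2})$ at an oracle bandwidth $h_*$ (Theorem 5.4). One has $h_*=O(n^{-1/4})$ for finite variance, and $h_*=O(n^{-1/3}\log^{3/2}n)$ for bounded support.
2. The same estimator has the rate $n^{-3/(4\alpha+2)}=n^{-1/2-(1-\alpha)/(2\alpha+1)}$ on every class $\mathcal F_\alpha$ (Corollary 5.5).
3. For $1/4<\alpha\le1$, $c_1$ small and $c_2$ large, no estimator has a better rate uniformly on $\mathcal F_\alpha$ (Theorem 5.8). As a consequence, the exponent $1/3$ in the first statement cannot be increased (Corollary 5.9).

Optimality is meant uniformly over the class. At the uniform density, for instance, our bound is $n^{-3/4}$, while shape-restricted methods reach $n^{-1}$.

Several of our tools are borrowed. Exploiting the independence between the signs and the absolute values of symmetric errors is classical in adaptive estimation [2]. Following a minimiser while the smoothing decreases is the idea of graduated non-convexity [3]. The competition between information and noise in estimating the shift of an unknown symmetric function is analysed, for smooth signals, in [7]. Lower bounds through random sign perturbations go back to Ingster [11].

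The estimator is defined in Section 2, and Section 3 evaluates the oracle bandwidth in three examples. Section 4 collects properties of $I_h$. The upper and lower bounds are proved in Section 5, and Section 6 lists what remains open.

## 2. BANDWIDTH SELECTION BY CONTINUATION

We take $K(x)=e^{-x}/(1+e^{-x})^2$. Direct differentiation gives

$$|K^{(l)}|\le K\quad(l=1,2,3),\qquad K(x+u)\le e^{|u|}K(x). \tag{2.1}$$

Write $\mathcal I(g)=\int (g')^2/g$. Let $\hat I_h(\theta)=\mathcal I(\hat f_{\theta,h})$, and let $\hat N_h(\theta)$ be the number of distinct values among the $\lfloor|e_i(\theta)|/h\rfloor$. Their population counterparts are

$$I_h=\mathcal I(F*K_h),\qquad N_h=E\,\hat N_h(\bar\theta).$$

Fix $\tau\in(0,1/4]$, and set $h_j=2^{-j}$ and $\lambda_n=n^{-2/3}\log^3n$. The starting value $\hat\theta_{-1}$ minimises $-\sum_i\log K(e_i(\theta))$ over $\Theta$. For $j=0,1,\dots,n$ in turn, check whether

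$$h^2\hat I_h(\theta)\ge\frac{\hat N_h(\theta)}{\tau n}+\lambda_n \tag{2.2}$$

holds at $h=h_j$ and $\theta=\hat\theta_{j-1}$. If it fails, stop. Otherwise let

$$\hat\theta_j=\arg\min\{J_{h_j}(\theta):\ \theta\in\Theta,\ |\theta-\hat\theta_{j-1}|\le2h_jn^{-1/6}\}. \tag{2.3}$$

The estimator $\hat\theta$ is the last value computed, and $\hat\theta_j=\hat\theta$ at levels that are not reached. Ties are broken measurably.

The oracle level $j_*$ is the largest $j\le n$ such that

$$h^2I_h\ge10\Big(\frac{N_h}{\tau n}+\lambda_n\Big)\quad\text{for }h=h_0,\dots,h_j, \tag{2.4}$$

and $h_*=h_{j_*}$.

*Conventions.* Fix $A$ with $F([-A,A])\ge1/2$. Unless stated otherwise, $C$ and $c$ are positive constants depending only on $p,B,b$. The symbol $\varepsilon_n$ denotes a sequence tending to zero, which may change from line to line. An event is *negligible* if its probability is $O(\exp(-c'\log^2n))$ for some $c'>0$. A union of polynomially many such events is again negligible. These bounds, the sequences $\varepsilon_n$ and the meaning of "$n$ large" may depend on $p,B,b,\omega,\Theta,\Theta_0,A,\tau$. They do not otherwise depend on $F$, $\bar\theta$ or $j$.

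**Lemma 2.1.** *Outside a negligible event, $|\hat\theta_{-1}-\bar\theta|\le n^{-1/6}$.*

*Proof.* The function $\ell=-\log K$ is even and 1-Lipschitz, with $\ell''=2K$. Put $d_i=\eta(\theta,\xi_i)-\eta(\bar\theta,\xi_i)$, so that $|d_i|\le B'=B\operatorname{diam}\Theta$. Let $D_n(\theta)=n^{-1}\sum_i[\ell(\epsilon_i-d_i)-\ell(\epsilon_i)]$. Symmetry and (A2) give

$$ED_n(\theta)=\tfrac12E[\ell(\epsilon_1+d_1)+\ell(\epsilon_1-d_1)-2\ell(\epsilon_1)]\ge\tfrac12K(A+B')\,b\,|\theta-\bar\theta|^2 .$$

Hoeffding's inequality on a $1/n$-net of $\Theta$ shows that $\sup_\Theta|D_n-ED_n|\le n^{-2/5}$ outside a negligible event. Since $D_n(\hat\theta_{-1})\le0$, the error is then $O(n^{-1/5})$. □

## 3. EXAMPLES

Theorem 5.4 bounds the error of $\hat\theta$ by a multiple of $(nI_{h_*})^{-1/2}$. We evaluate this quantity here, using facts from Section 4. Constants in this section may depend on $\tau$ and on the class of distributions considered.

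**3.1. Example 1: tail conditions only.** For every $x>0$,

$$N_h\le x/h+1+n\operatorname{Prob}\{|\epsilon_1|>x\}. \tag{3.1}$$

Thus $N_h=o(n)$ for fixed $h$, while $I_h\ge K(A)^2$ for $h\le1$. For every symmetric $F$, therefore, $h_*$ is defined for all sufficiently large $n$ and tends to zero.

If $F$ is supported in $[-1,1]$, then $N_h\le2/h$, and $h_*=O(n^{-1/3}\log^{3/2}n)$ uniformly in $F$. If $F$ has a finite variance, the choice $x=(nh)^{1/3}$ gives $N_h=O(n^{1/3}h^{-2/3})$ and $h_*=O(n^{-1/4})$. In both cases $N_h/(nh^2I_h)\to0$ for bandwidths of larger order than these bounds.

**3.2. Example 2: the class $\mathcal F_\alpha$.** For suitable $c_1,c_2$ and $\alpha<1$, this class contains the density proportional to $(1-x^2)_+^{2\alpha-1}$, which is uniform when $\alpha=1/2$. It also contains densities with structure at every scale, such as those built in Section 5.3.

By Lemma 4.1, $h^2I_h\ge ch^{2\alpha}$ on $\mathcal F_\alpha$. If $\alpha<1$, then $2\alpha/(2\alpha+1)<2/3$, so for large $n$ the inequality in (2.4) holds whenever $Cn^{-1/(2\alpha+1)}\le h\le1$. Hence $h_*=O(n^{-1/(2\alpha+1)})$ and

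$$nI_{h_*}\ge c\,n^{3/(2\alpha+1)}. \tag{3.2}$$

For $\alpha=1$, (3.2) follows from $I_h\ge K(1)^2$.

**3.3. Example 3: a singular distribution.** Let $F$ be the Cantor distribution, that of $\sum_{l\ge1}\pm2\cdot3^{-l}$ with independent fair signs. Then $N_h\le Ch^{-D}$ with $D=\log2/\log3$. The characteristic function of $F$ takes the same non-zero value at all points $u=\pi3^k$, $k\ge0$. Choose $k$ with $1\le3^kh<3$ and use $\mathcal I(g)^{1/2}\ge|u\int\cos(ux)g(x)\,dx|$. This gives $h^2I_h\ge c$. Hence $h_*=O(n^{-1/D})$, and the error is $O_P(n^{-1/2-1/D})$.

## 4. SOME PROPERTIES OF THE SMOOTHED INFORMATION

The characteristic function of $K$ is $\prod_{k\ge1}(1+u^2/k^2)^{-1}$. For $0<\rho<1$, each ratio $(1+\rho^2u^2/k^2)/(1+u^2/k^2)$ is a characteristic function, that of a mixture of a point mass and a Laplace distribution. So $K_h$ is the convolution of $K_{\rho h}$ with a probability measure. Convolution decreases Fisher information, and therefore *$I_h$ and $\hat I_h(\theta)$ are non-increasing in $h$*.

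By lower semicontinuity of the information [9], $I_h\uparrow\mathcal I(F)\in(0,\infty]$ as $h\downarrow0$. Also,

$$\mathcal I(g)^{1/2}\ge\int|g'|\ge2g(0), \tag{4.1}$$

which gives $I_h\ge I_1\ge K(A)^2$ for $h\le1$.

**Lemma 4.1.** *There is $c'=c'(\alpha,c_1,c_2)>0$ such that $h^2I_h\ge c'h^{2\alpha}$ for all $f\in\mathcal F_\alpha$ and $h\le1$.*

*Proof.* Let $f_h=f*K_h$. Since $H^2\le2$, the upper bound in (1.3) holds for all $t$ with the constant $\max(c_2,\sqrt2)$. Convexity of $H^2$ then gives $H(f,f_h)\le c_3h^\alpha$, with $c_3=c_3(\alpha,c_2)$. Moreover, $H(f_h,f_h(\cdot-t))\le|t|\sqrt{I_h}/2$. By the triangle inequality,

$$c_1t^\alpha\le t\sqrt{I_h}/2+2c_3h^\alpha\qquad(0<t\le1).$$

Choose $D\ge1$ with $c_1D^\alpha\ge4c_3$. The value $t=Dh$ proves the claim for $h\le1/D$. For $h>1/D$, use $I_h\ge K(1)^2$. □

The same proof applies to Gaussian smoothing. This is how the rate quoted above for [8] is obtained.

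**Lemma 4.2.** *Outside a negligible event, $\hat I_h(\bar\theta)\ge K(A)^2/4$ for all $h\le1$, and for all $h=h_j$ with $0\le j\le j_*$,*

$$\hat I_h(\bar\theta)\ge(1-\varepsilon_n)I_h,\qquad\hat N_h(\bar\theta)\le2N_h+\log^2n .$$

*Proof.* Outside a negligible event, at least $n/4$ errors lie in $[-A,A]$. The first claim then follows from (4.1) and monotonicity.

Let $f_h=F*K_h$ and $\phi=-f_h'/f_h$. This function is odd and bounded by $1/h$. The inequality $(g')^2/g\ge-2\phi g'-\phi^2g$ gives $\hat I_h(\bar\theta)\ge n^{-1}\sum_iY_i$, where

$$Y_i=-\int\{2\phi(x)K_h'(x-\epsilon_i)+\phi^2(x)K_h(x-\epsilon_i)\}\,dx .$$

We have $EY_i=I_h$ and, by (2.1), $|Y_i|\le3h^{-1}\int|\phi(x)|K_h(x-\epsilon_i)\,dx$. Hence $|Y_i|\le3/h^2$ and $EY_i^2\le9I_h/h^2$. For $u\le1$, Bernstein's inequality yields

$$\operatorname{Prob}\{\hat I_h(\bar\theta)<(1-u)I_h\}\le\exp(-cu^2nh^2I_h).$$

By (2.4), $nh^2I_h\ge n^{1/3}$, so we may take $u=n^{-1/12}$.

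The number of distinct values in an independent sample is a self-bounding function. By [4, Theorem 6.12], $\operatorname{Prob}\{\hat N_h(\bar\theta)\ge N_h+u\}\le\exp[-u^2/(2N_h+2u/3)]$. Take $u=N_h+\log^2n$. □

## 5. ASYMPTOTIC BEHAVIOUR OF THE ESTIMATOR

### 5.1. Behaviour of the derivatives of $J_h$

Write $\epsilon_i=s_i|\epsilon_i|$, where the $s_i$ are independent fair signs, independent of the absolute values and of the design. A sign is drawn at random when $\epsilon_i=0$. Fix a level $h=h_j$ and work in units of $h$. For $\theta=\bar\theta+ht$, put

$$x_i=|\epsilon_i|/h,\qquad r_i(t)=s_i[\eta(\bar\theta+ht,\xi_i)-\eta(\bar\theta,\xi_i)]/h,$$

$$w_i=s_i\dot\eta(\bar\theta,\xi_i),\qquad W_i=s_i\ddot\eta(\bar\theta,\xi_i).$$

Extend these four quantities to the indices $-i$ by a change of sign, and let $\mathrm{Av}$ denote the average over the $2n$ indices. Set

$$K_{i,t}=K(\cdot-x_i+r_i(t)),\qquad K_i=K_{i,0},\qquad f_t=\mathrm{Av}\,K_{i,t}.$$

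Since $e_i(\theta)=s_ih(x_i-r_i(t))$, the density $f_t$ is $\hat f_{\theta,h}$ rescaled. Its entropy is $\mathcal J(t)=J_h(\theta)-\log h$.

We use the norm $\|g\|^2=\int g^2/f_0$ and the quantities

$$q=h^2\hat I_h(\bar\theta)=\|f_0'\|^2,\qquad\hat N=\hat N_h(\bar\theta),\qquad m=\frac{\hat N}{\tau n}+\lambda_n,\qquad\nu=\sqrt{\frac{\hat N}{n}}+\frac{\log n}{\sqrt n}.$$

All of them depend on the absolute errors only.

**Lemma 5.1.** *Let $\zeta_i=\zeta(s_i,\xi_i)$ with $|\zeta|\le1$. Suppose either that $\zeta_{-i}=\zeta_i$ for all $i$, or that $\zeta_{-i}=-\zeta_i$ for all $i$ and $E\zeta_1=0$. For $l=0,1,2$, outside a negligible event,*

$$\|\mathrm{Av}\,\zeta_iK_i^{(l)}-(E\zeta_1)f_0^{(l)}\|\le C\nu .$$

*Proof.* Condition on the absolute errors. It suffices to treat the positive indices, the negative ones being their mirror image. Consider the convex function $\Phi(z)=\|n^{-1}\sum_{i=1}^nz_iK_i^{(l)}\|$ on $\mathbb R^n$. By (2.1) and the Cauchy–Schwarz inequality,

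$$\Phi(z)^2\le\int\Big(\frac1n\sum_{i=1}^nz_i^2K_i\Big)\Big(\frac1n\sum_{i=1}^nK_i\Big)\frac1{f_0}\le\frac{2|z|^2}n .$$

So $\Phi$ is $\sqrt{2/n}$-Lipschitz.

Suppose that $n_i$ of the points $x_1,\dots,x_n$ have the same integer part as $x_i$. Then $f_0\ge n_iK_i/(2en)$ by (2.1). Moreover, $\sum_i1/n_i=\hat N$. For $z_i=\zeta_i-E\zeta_1$, it follows that

$$E\Phi(z)^2\le\frac1{n^2}\sum_{i=1}^n\int\frac{K_i^2}{f_0}\le\frac{2e\hat N}n .$$

A convex 1-Lipschitz function of independent $[0,1]$-valued variables exceeds its mean by $u$ with probability at most $e^{-u^2/2}$ [4, Theorem 6.10]. Apply this after rescaling, with $u=\log n$. □

**Lemma 5.2.** *For $n$ large and outside a negligible event, the following statements hold simultaneously for all $|t|\le3n^{-1/6}$.*

*(a) If (2.2) holds at $\theta=\bar\theta+ht$, then $q\ge m/4$. If $q\ge4m$, then (2.2) holds at $\theta$.*

*(b) If $q\ge m/4$, then*

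$$\nabla^2\mathcal J(t)\succeq\Big(1-C\sqrt{\hat N/(nq)}-\varepsilon_n\Big)\,q\,\Gamma .$$

*Proof.* For a unit vector $v$, define

$$g_l=\mathrm{Av}\,[v^\top\nabla r_i(t)]^lK_{i,t}\quad(l=1,2),\qquad g_3=\mathrm{Av}\,[v^\top\nabla^2r_i(t)v]K_{i,t}.$$

The first two derivatives of $f_t$ in the direction $v$ are $g_1'$ and $g_2''+g_3'$, where primes are derivatives in $x$. These functions decay exponentially, and $\log f_t$ grows at most linearly. Differentiating under the integral sign and integrating by parts, we obtain

$$v^\top\nabla\mathcal J(t)=\int\frac{g_1f_t'}{f_t},\qquad v^\top\nabla^2\mathcal J(t)v=\int\frac{(g_2'+g_3)f_t'-(g_1')^2}{f_t}. \tag{5.1}$$

By (A1) and (2.1), $e^{-B|t|}\le f_t/f_0\le e^{B|t|}$. For the same reasons, uniformly in $i$ and $x$,

$$K_{i,t}=K_i+O(|t|)K_i,\qquad K_{i,t}'=K_i'+(t^\top w_i)K_i''+O(|t|^2)K_i,$$

$$\nabla r_i(t)=w_i+O(h|t|),\qquad\nabla^2r_i(t)=h\,[W_i+O(\omega(h|t|))].$$

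A remainder bounded pointwise by $uf_0$ has norm at most $u$. A further integration by parts gives

$$\|f_0''\|^2=-\int f_0'\Big(\frac{f_0'''}{f_0}-\frac{f_0''f_0'}{f_0^2}\Big)\le2\int|f_0'|\le2\sqrt q .$$

Apply Lemma 5.1, after normalisation, to the entries of $W_i$ and to the monomials of degree 1, 2 and 3 in the coordinates of $w_i$. The entries of $W_i$ and the monomials of odd degree have mean zero, and $Ew_1w_1^\top=\Gamma$. There are finitely many of these variables, and none depends on $t$ or $v$. Outside a single negligible event, therefore,

$$\|f_t'-f_0'\|\le C(|t|\nu+|t|^2), \tag{5.2}$$

$$\|g_1'\|+\|g_2'-(v^\top\Gamma v)f_0'\|\le C(\nu+|t|q^{1/4}+|t|^2+h|t|), \tag{5.3}$$

$$\|g_3\|\le Ch(\nu+|t|+\omega(h|t|)). \tag{5.4}$$

(a) We have $\nu\le2\sqrt m$ and $|t|^2\le\varepsilon_n\sqrt{\lambda_n}$. Hence (5.2) and the bounds on $f_t/f_0$ give

$$\big|h\hat I_h(\theta)^{1/2}-\sqrt q\big|\le\varepsilon_n(\sqrt q+\sqrt m).$$

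For $n$ large, $|e_i(\theta)-\epsilon_i|\le h$ for all $i$, so that $\hat N/3\le\hat N_h(\theta)\le3\hat N$. The right-hand side of (2.2) thus lies between $m/3$ and $3m$. Both assertions follow.

(b) From $q\ge\lambda_n/4$ we get $|t|\le\varepsilon_nq^{1/4}$ and $\nu\le\sqrt{\hat N/n}+\varepsilon_n\sqrt q$. We also have $\hat N\le4\tau nq\le nq$, and Lemma 4.2 gives $h\le2\sqrt q/K(A)$. Consequently (5.2) is at most $\varepsilon_n\sqrt q$, while (5.3) and (5.4) are at most $(C\sqrt{\hat N/(nq)}+\varepsilon_n)\sqrt q$.

Replacing the denominator $f_t$ by $f_0$ in the second formula of (5.1) costs at most $\varepsilon_nq$. The Cauchy–Schwarz inequality then gives

$$v^\top\nabla^2\mathcal J(t)v\ge q\,v^\top\Gamma v-\Big(C\sqrt{\hat N/(nq)}+\varepsilon_n\Big)q .$$

It remains to use $\Gamma\succeq b\,\mathrm{Id}$. □

We call a random vector $Z$ *standard sub-Gaussian* if $Ee^{u^\top Z}\le e^{|u|^2/2}$ for all $u\in\mathbb R^p$.

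**Lemma 5.3.** *Let $U=-\nabla\mathcal J(0)$ and $T=|U|\sqrt{n/q}$. Conditionally on the absolute errors, $\operatorname{Prob}\{T>u\}\le Ce^{-cu^2}$. Moreover, there is a standard sub-Gaussian vector $Z$ such that, outside a negligible event, $q\ge m/4$ implies*

$$\Gamma^{-1/2}U=\sqrt{(1+\varepsilon_n)q/n}\;Z .$$

*Proof.* Since $f_0$ is even, (5.1) gives

$$U=\frac1n\sum_{i=1}^n\psi_iw_i,\qquad\psi_i=-\int K_i\,\frac{f_0'}{f_0}.$$

The $\psi_i$ depend on the absolute errors only. They satisfy $|\psi_i|\le1$ and, by Jensen's inequality, $\sum_{i=1}^n\psi_i^2\le nq$. The first claim is Hoeffding's inequality applied to each coordinate.

The matrix $S=n^{-1}\sum_{i=1}^n\psi_i^2w_iw_i^\top$ does not depend on the signs. Since $\sum_i\psi_i^4\le nq$, Hoeffding's inequality shows that $S\preceq q\Gamma+C\sqrt{q/n}\,(\log n)\,\mathrm{Id}$ outside a negligible event. If $q\ge\lambda_n/4$, this implies the event $\mathcal E=\{S\preceq(1+\varepsilon_n)q\Gamma\}$.

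Define $Z=\mathbf 1_{\mathcal E}\sqrt{n/((1+\varepsilon_n)q)}\;\Gamma^{-1/2}U$. Averaging over the signs and using $\cosh x\le e^{x^2/2}$ shows that $Z$ is standard sub-Gaussian. □

### 5.2. Strong consistency and rate of $\hat\theta$

**Theorem 5.4.** *Assume (A1) and (A2). There is $\tau_0>0$, depending only on $p,B,b$, with the following property. Let $\tau\le\tau_0$ and $A>0$, and let $n$ be large. Let $\bar\theta\in\Theta_0$, and let $F$ be any symmetric distribution with $F([-A,A])\ge1/2$ for which $j_*$ is defined. Then the following hold on an event of probability at least $1-\exp(-\log^{3/2}n)$.*

*(i) The recursion reaches level $j_*$. Every $\hat\theta_j$ computed in (2.3) is a stationary point and a strict local minimum of $J_{h_j}$.*

*(ii) For $0\le j\le j_*$ and $h=h_j$,*

$$|\hat\theta_j-\bar\theta|_\Gamma\le\Big(1+C\sqrt{\frac{N_h}{nh^2I_h}}+\varepsilon_n\Big)\frac{|Z_j|}{\sqrt{nI_h}},$$

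*where $Z_j$ is standard sub-Gaussian.*

*(iii) The data-driven estimator satisfies*

$$|\hat\theta-\bar\theta|\le\frac V{\sqrt{nI_{h_*}}},\qquad\text{where }\operatorname{Prob}\{V>u\}\le Ce^{-cu^2}\text{ for all }u>0 .$$

*In particular, for every fixed symmetric $F$, $\hat\theta\to\bar\theta$ almost surely and $\sqrt n(\hat\theta-\bar\theta)=O_P(1)$. If $\mathcal I(F)=\infty$, then $\sqrt n(\hat\theta-\bar\theta)\to0$ in probability.*

*Proof.* An index $j$ marks the quantities of Section 5.1 at level $h_j$. We work on the event where the conclusions of Lemmas 2.1, 4.2, 5.2 and 5.3 hold, and where $T_j\le\log n$, for all $j\le n$. Its complement is negligible.

Since $q\ge m/4$ implies $\hat N/(nq)\le4\tau$, we can choose $\tau_0$ so that the factor in parentheses in Lemma 5.2(b) is at least $1/2$ for $n$ large.

(i) We show by induction that $|\hat\theta_{j-1}-\bar\theta|\le h_jn^{-1/6}$ as long as the recursion runs. Lemma 2.1 covers $j=0$.

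Suppose that the bound holds and that the test (2.2) is passed at level $j$. Then $q_j\ge m_j/4$ by Lemma 5.2(a). In the variable $t$, the search ball in (2.3) contains the ball $|t|\le n^{-1/6}$ and is contained in the ball $|t|\le3n^{-1/6}$. On it, $\nabla^2\mathcal J\succeq q_j\Gamma/2$. The minimiser $\hat t$ satisfies $\mathcal J(\hat t)\le\mathcal J(0)$, so

$$|\hat t|\le\frac{4|U_j|}{bq_j}=\frac{4T_j}{b\sqrt{nq_j}}\le\frac{8\log n}{b\sqrt{n\lambda_n}}=\varepsilon_nn^{-1/6}. \tag{5.5}$$

Thus $\hat t$ is interior, hence stationary and a strict local minimum. Also $|\hat\theta_j-\bar\theta|\le h_{j+1}n^{-1/6}$, which completes the induction.

For $j\le j_*$, Lemma 4.2 and (2.4) give

$$m_j\le2\Big(\frac{N_{h_j}}{\tau n}+\lambda_n\Big)\le\frac{h_j^2I_{h_j}}5\le\frac{q_j}4 .$$

By Lemma 5.2(a), the test is passed at all these levels.

(ii) Stationarity gives $\hat t^\top U_j=\int_0^1\hat t^\top\nabla^2\mathcal J(u\hat t)\,\hat t\,du$. By Lemma 5.2(b),

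$$\Big(1-C\sqrt{\hat N_j/(nq_j)}-\varepsilon_n\Big)\,q_j\,|\hat t|_\Gamma\le|\Gamma^{-1/2}U_j| ,$$

and the factor in parentheses is at least $1/2$. Now use $\hat\theta_j-\bar\theta=h_j\hat t$, Lemma 5.3, and the bounds of Lemma 4.2 on $q_j$ and $\hat N_j$.

(iii) Let $k$ be the largest $j\le n$ such that $q_i\ge4m_i$ for all $0\le i\le j$, with $k=0$ if there is none. This index depends on the absolute errors only. On our event, $k\ge j_*$, and the final level $\hat\jmath$ of the recursion is at least $k$.

The sequence $\hat I_j=q_j/h_j^2$ is non-decreasing by Section 4. So is $m_j$, because the dyadic cells are nested. If $\hat\jmath>k$, then $q_{\hat\jmath}\ge m_{\hat\jmath}/4$ and $q_{k+1}<4m_{k+1}$, whence

$$\hat I_{\hat\jmath}\ge\frac{m_{k+1}}{4h_{\hat\jmath}^2}\ge\frac{4^{\hat\jmath-k-1}}{16}\,\hat I_{k+1}\ge4^{\hat\jmath-k-3}\,\hat I_k .$$

The inequality between the two extreme terms also holds when $\hat\jmath=k$. Furthermore, $\hat I_k\ge\hat I_{j_*}\ge I_{h_*}/2$. By (5.5),

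$$\sqrt{nI_{h_*}}\,|\hat\theta-\bar\theta|\le V:=C\max_{k\le j\le n}2^{-(j-k)}T_j .$$

Conditionally on the absolute errors, Lemma 5.3 gives $\operatorname{Prob}\{V>u\}\le\sum_{l\ge0}C\exp(-c4^lu^2)$. After adjusting the constants, this is the stated tail bound.

The last assertions follow from the Borel–Cantelli lemma and from $K(A)^2\le I_{h_*}\to\mathcal I(F)$; see Sections 3.1 and 4. □

Since $\Theta$ is bounded, part (iii) and (3.2) give the following result.

**Corollary 5.5.** *Assume (A1), (A2) and $\tau\le\tau_0$. For all $\alpha\in(0,1]$ and $c_1,c_2>0$,*

$$\sup_{\bar\theta\in\Theta_0,\ f\in\mathcal F_\alpha(c_1,c_2)}E|\hat\theta-\bar\theta|^2=O\big(n^{-3/(2\alpha+1)}\big).$$

*The estimator does not depend on $\alpha$, $c_1$ or $c_2$.*

*Remark 5.6.* In the setting of [14], (A1) and (A2) hold on a small ball around an interior $\bar\theta$. For the logistic kernel, Theorem 5.4 therefore gives consistent local minimisers as in that paper, but without truncation and with a rate. Remark 5.6 of [14] anticipates a rate slower than $n^{-1/2}$ for the truncated criterion. No such loss occurs for $\hat\theta$.

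*Remark 5.7.* The leading constant in part (ii) is one. Let $j=j_n\le j_*$ be deterministic, with $N_h/(nh^2I_h)\to0$ at $h=h_j$. For $p=1$ and fixed $\delta$, we get

$$|\hat\theta_j-\bar\theta|_\Gamma\le(1+o(1))\sqrt{2\log(2/\delta)/(nI_h)}$$

with probability at least $1-\delta-\exp(-\log^{3/2}n)$. This has the form of the bound in [8], with logistic smoothing. For errors of finite variance it holds for all $h\gg n^{-1/4}$. For any $p$, if in addition $h\to0$ and $\mathcal I(F)<\infty$, then $\limsup nE|\hat\theta_j-\bar\theta|_\Gamma^2\le p/\mathcal I(F)$, which is the Cramér–Rao value.

### 5.3. Optimality of the rate

In this subsection, constants may depend on $\alpha$ and $B$.

**Theorem 5.8.** *Assume (A1), and let $1/4<\alpha\le1$. If $c_1$ is small enough and $c_2$ is large enough, depending on $\alpha$, there is $c>0$ such that, for all large $n$ and every estimator $\tilde\theta$,*

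$$\sup_{\bar\theta\in\Theta_0,\ f\in\mathcal F_\alpha(c_1,c_2)}\operatorname{Prob}\big\{|\tilde\theta-\bar\theta|\ge c\,n^{-3/(4\alpha+2)}\big\}\ge\tfrac14 .$$

*Proof.* Let $f_\circ$ be a symmetric density supported in $[-1,1]$ and equal to 1 on $[-1/4,1/4]$, with $\sqrt{f_\circ}$ smooth. It belongs to $\mathcal F_1$ for suitable constants. For $\alpha=1$, the result is the usual two-point bound with $f=f_\circ$.

Assume now that $\alpha<1$. We add bumps with random signs at every dyadic scale. The bumps ensure (1.3), but at fine scales their signs cannot be learned from the data.

*Step 1: construction.* Define $J$ by $1\le nh_J^{2\alpha+1}<2^{2\alpha+1}$. Put $\beta=\alpha-1/4$ and $c_0=(1-2^{-\beta})/32$. For $j\ge5$, take $M_j$ intervals of length $h_j$, called cells of level $j$, where

$$M_j=\lceil c_02^{j-\beta j}\rceil\quad(j<J),\qquad M_j=\lceil c_02^{j-\beta(j-J)}\rceil\quad(j\ge J).$$

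The total length of the cells is at most $1/8$, so we may place them end to end in $[0,1/8]$. Define $a_j>0$ by

$$M_jh_ja_j^2=c_0h_j^{2\alpha}.$$

Then $a_j^2\le2^{-(2\alpha-\beta)j}\le1$.

Let $\phi\ne0$ be smooth and supported in $[1/4,3/4]$, with $\int\phi=0$ and $|\phi|\le1/2$. For a cell $\Delta=[x_\Delta,x_\Delta+h_j)$, put $g_\Delta(x)=a_j\phi((|x|-x_\Delta)/h_j)$. For each family of signs $\sigma=(\sigma_\Delta)$, the function

$$f_\sigma=f_\circ+\sum_\Delta\sigma_\Delta g_\Delta$$

is a symmetric density, with values in $[1/2,3/2]$ on $[-1/4,1/4]$.

*Step 2: membership in $\mathcal F_\alpha$.* Write $\sqrt{f_\sigma}=\sqrt{f_\circ}+\sum_ju_j$, where $u_j$ is supported in the cells of level $j$ and their mirror images. Then $\|u_j\|_2\le Ch_j^\alpha$ and $\|u_j'\|_2\le Ch_j^{\alpha-1}$. For $|t|\le1$, this gives

$$H(f_\sigma,f_\sigma(\cdot-t))\le C|t|+C\sum_jh_j^\alpha\min(1,|t|/h_j)\le c_2|t|^\alpha .$$

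For the lower bound, first let $0<|t|\le2^{-7}$, and choose $j\ge5$ with $h_j/8<|t|\le h_j/4$. If $x$ lies in the middle half of a cell $\Delta$ of level $j$, then $x-t$ lies in the closure of $\Delta$. The integral $\int_{1/4}^{3/4}[\phi(u-v)-\phi(u)]^2du$ is continuous in $v$. It is positive for $v\ne0$, since otherwise repeated shifts would force $\phi=0$. So it is bounded below on $1/8\le|v|\le1/4$. Summing over the cells of level $j$, we get

$$H^2(f_\sigma,f_\sigma(\cdot-t))\ge cM_jh_ja_j^2\ge c|t|^{2\alpha}.$$

If $2^{-7}\le|t|\le1$, the shift changes the probability of the negative half-line by at least $2^{-8}$. Total variation is at most $H$, so $H\ge2^{-8}$. Thus (1.3) holds, with constants independent of $n$ and $\sigma$.

*Step 3: one cell.* Let $\Delta$ have level $j$, and put $\rho_j=na_j^2h_j$. Let $D_\Delta=\{(\xi,x):|x|\in\Delta\}$, with the measure $\mu\otimes dx$. Its mass is $2h_j$, and we write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for its $L^2$ structure.

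For a function $g$ on $D_\Delta$ with $\int g=0$ and $|g|\le a_j/2$, let $P_g$ be the equal mixture of the laws of the two Poisson processes with intensities $2n(1\pm g)$. Let $\tilde g$ be another such function. The squared Hellinger distance between Poisson processes with intensities $u$ and $v$ is at most $\int(\sqrt u-\sqrt v)^2$. By convexity, therefore,

$$H^2(P_g,P_{\tilde g})\le Cn\|g-\tilde g\|_2^2 . \tag{5.6}$$

When $\rho_j\le8$, we claim the sharper bounds

$$H^2(P_g,P_0)\le C\rho_j^2,\qquad H^2(P_g,P_{\tilde g})\le C\rho_j\,n\|g-\tilde g\|_2^2\ \text{ if }\|\tilde g\|_2=\|g\|_2 . \tag{5.7}$$

The density of $P_g$ with respect to $P_0$ is $L_g=\frac12[\prod(1+g)+\prod(1-g)]$, where the products run over the points of the process. Let $R$ be the number of points and $\chi=(1-a_j^2/4)^{-1/2}$. The arithmetic–geometric mean inequality gives $L_g\ge\chi^{-R}$, and so

$$H^2(P_g,P_{\tilde g})\le E_0[\chi^R(L_g-L_{\tilde g})^2].$$

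The identity $E_0\prod k=\exp(2n\int(k-1))$ yields

$$E_0[\chi^RL_gL_{\tilde g}]=e^{4nh_j(\chi-1)}\cosh(2n\chi\langle g,\tilde g\rangle).$$

The exponential factor is bounded, because $\chi-1\le a_j^2$. Put $z=2n\chi\|g\|_2^2\le C\rho_j$. For $\tilde g=0$ we obtain the bound $C(\cosh z-1)$. For $\|\tilde g\|_2=\|g\|_2$ we obtain

$$C\big[\cosh z-\cosh(z-n\chi\|g-\tilde g\|_2^2)\big]\le C(\sinh z)\,n\|g-\tilde g\|_2^2 .$$

This proves (5.7).

*Step 4: two mixtures.* Let $\theta_0$ be the centre of $\Theta_0$. Choose $\theta_1$ at distance $\delta=\kappa h_J^{3/2}$ from it, with $\kappa\in(0,1)$ fixed below. Then $d(\xi)=\eta(\theta_1,\xi)-\eta(\theta_0,\xi)$ satisfies $|d|\le B\delta$. In the variables $(\xi,x)$, with $x=y-\eta(\theta_0,\xi)$, one observation has density $f_\sigma(x)$ under $\theta_0$ and $f_\sigma(x-d(\xi))$ under $\theta_1$.

Let $Q_0$ and $Q_1$ be the laws of the Poisson processes whose intensities are $2n$ times these densities, averaged over independent fair signs $\sigma_\Delta$. Call a cell *fine* if its length is less than $4B\delta$, and *coarse* otherwise. For large $n$, fine cells have level at least $J$. Let $Q_0'$ and $Q_1'$ be defined in the same way, with the bumps of the fine cells deleted.

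For $j\ge J$, the definitions give

$$\rho_j\le8\cdot2^{-(2\alpha+1-\beta)(j-J)},$$

so (5.7) applies at these levels. We shall also use that $H^2$ is subadditive over independent components.

The laws $Q_0$ and $Q_0'$ factorise over the sets $D_\Delta$ and the complement of their union. They differ only on fine cells. By (5.7), a fine cell of level $j$ contributes at most $C\rho_j^2\le C\rho_j^2\delta^2/h_j^2$ to $H^2(Q_0,Q_0')$. The change of variables $x\mapsto x-d(\xi)$ shows that $H(Q_1,Q_1')=H(Q_0,Q_0')$.

For a coarse cell, the shifted bump $\tilde g(\xi,x)=g_\Delta(x-d(\xi))$ is still supported in $D_\Delta$, where $f_\circ(x-d(\xi))=1$. It has mean zero and the same norm as $g_\Delta$, and $n\|g_\Delta-\tilde g\|_2^2\le C\rho_j\delta^2/h_j^2$. Hence $Q_0'$ and $Q_1'$ factorise over the coarse sets $D_\Delta$ and the complement of their union. A coarse cell contributes at most $C\rho_j\delta^2/h_j^2$ to $H^2(Q_0',Q_1')$ if $j<J$, by (5.6). It contributes at most $C\rho_j^2\delta^2/h_j^2$ if $j\ge J$, by (5.7). The complement contributes at most $Cn\delta^2$.

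Now use $M_j\rho_j=c_0nh_j^{2\alpha}$, $n\le8h_J^{-2\alpha-1}$ and $4\alpha-1-\beta=3\beta$. We find

$$\begin{aligned}H^2(Q_0,Q_1)&\le C\delta^2\Big(n+\sum_{j<J}\frac{M_j\rho_j}{h_j^2}+\sum_{j\ge J}\frac{M_j\rho_j^2}{h_j^2}\Big)\\&\le C\delta^2h_J^{-3}\Big(1+\sum_{j<J}2^{-(2-2\alpha)(J-j)}+\sum_{j\ge J}2^{-3\beta(j-J)}\Big)\le C\kappa^2 .\end{aligned}$$

The last series converges because $\alpha>1/4$. Choose $\kappa$ so that $H(Q_0,Q_1)\le1/4$.

Each process has at least $n$ points with probability tending to one, and its number of points is independent of $\sigma$. On that event, $n$ points chosen at random form a sample from the model. So, for large $n$, the two mixtures of $n$-sample distributions are within $1/2$ in total variation. Under one of them, $|\tilde\theta-\bar\theta|\ge\delta/2$ with probability at least $1/4$. Finally, $\delta\ge\kappa n^{-3/(4\alpha+2)}$. □

**Corollary 5.9.** *Assume (A1) and (A2), and let $h=n^{-\gamma}$ with $\gamma>0$. Consider the supremum of $nI_hE|\tilde\theta-\bar\theta|^2$ over $\bar\theta\in\Theta_0$ and all symmetric $F$ supported in $[-1,1]$. If $\gamma<1/3$, it remains bounded for $\tilde\theta=\hat\theta$ with $\tau\le\tau_0$. If $\gamma>1/3$, it tends to infinity for every sequence of estimators.*

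*Proof.* If $\gamma<1/3$, then $h_*\le h$ for large $n$ by Example 1. So $I_h\le I_{h_*}$, and Theorem 5.4(iii) applies. The exceptional event contributes $o(1)$, because $I_h\le h^{-2}$.

If $\gamma>1/3$, choose $\alpha\in(1/4,1)$ with $\gamma>1/(2\alpha+1)$. On $\mathcal F_\alpha$, Lemma 4.1 gives $nI_h\ge cn^{1+2\gamma(1-\alpha)}$. By Theorem 5.8, the maximal risk on that class is at least $cn^{-1-2(1-\alpha)/(2\alpha+1)}$. The product tends to infinity. □

## 6. CONCLUSIONS AND FURTHER DEVELOPMENTS

Under (A1) and (A2), symmetry of the i.i.d. errors is enough for entropy minimisation to be strongly consistent and root-$n$ consistent. When the Fisher information is infinite, the estimator is faster than root-$n$. On $\mathcal F_\alpha$, for $1/4<\alpha\le1$ and wide enough constants, it attains the minimax rate $n^{-3/(4\alpha+2)}$ without being told $\alpha$. That rate agrees with the known-density rate $n^{-1/(2\alpha)}$ only at $\alpha=1$, so the two bounds measure the cost of not knowing an irregular density.

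Several questions are left open. For $\alpha\le1/4$, Corollary 5.5 still holds, but we have no matching lower bound. The results concern the logistic kernel and the local minimisers selected by (2.3), and we have not studied the global minimiser or a limiting distribution. The constant $\tau_0$ and the logarithmic factor in $\lambda_n$ were not optimised. Finally, a bandwidth that varies with the size of the residual might combine the present guarantees with the faster rates of [5, 6, 12, 16] at isolated singularities.
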